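# Leader-Follower MDPs with Many Substitutable Followers – A Short Proof of Exact Solvability in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *Leader-Follower Markov Decision Process* (LF-MDP), a leader adjusts the rewards of $n$ followers who play a stochastic game. The main result announced by Sabbadin and Viet (ECAI 2016) is that, when followers are *substitutable* and every game encountered has a deterministic equilibrium, an exact solution can be computed in time polynomial in $n$. We prove this with one counting formula and one telescoping sum, without constructing a reduced LF-MDP. The proof covers correlated transitions, and it saves a factor $n$ on the original bound for independent ones. It also repairs the original argument: a two-follower example shows that equilibria must be tested against deviations of a single follower, rather than of all the followers in a state.

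## 1 Introduction

The LF-MDP framework [11] describes an authority which steers a population only through incentives. For example, an association may subsidize the treatment of an animal disease, while each farmer decides whether to treat. With $n$ followers having $k$ states each, there are $k^n$ joint states, so plain backward induction takes exponential time.

Sabbadin and Viet [10] proposed to remove this obstacle when the names of the followers do not matter. Their argument has four steps:

- an induction showing that policies and values are symmetric;
- the definition of an aggregate transition function;
- a bound on the cost of computing this function;
- a transfer of equilibria from a second LF-MDP, which has one player per follower state.

In this article, we instead look at the original process from the position of one follower. After recalling the model in Section 2, we give the whole proof in Section 3. One formula shows both that this follower faces a small problem and that the problem is cheap to write down. Summing the Bellman inequalities then gives the equilibrium property. No external result is used.

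Section 4 is not needed for the proof. It examines the hypothesis, in which the "games encountered" are the followers' games of the given LF-MDP. Proposition 4 of [10] asserts that the games of the second model can be used in their place, and we show that this is false. We also show that the hypothesis can be dropped if root extraction is allowed as an elementary operation.

## 2 The Leader-Follower MDP model

### 2.1 States, actions, policies and equilibria

An LF-MDP $\mathcal M$ has $n$ followers, each with state space $S$ of size $k\ge2$ and action space $A^F$ of size $p$. The leader has $m$ actions. At each time $t=1,\dots,H$, in joint state $\sigma=(s_1,\dots,s_n)\in S^n$:

- the leader chooses an action $b$;
- the followers observe $b$ and simultaneously choose $a=(a_1,\dots,a_n)$;
- the leader receives $r^L(\sigma,b,a)$ and follower $i$ receives $r_i^F(\sigma,b,a_i)$;
- the next state is $\sigma'$ with probability $T(\sigma'|\sigma,a)$.

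A *policy* selects an action, possibly at random, from $(t,\sigma)$ for the leader and from $(t,\sigma,b)$ for a follower. Under a joint policy $\Delta$, the *values* $Q^L_\Delta(\sigma,t)$ and $Q^{F,i}_\Delta(\sigma,t)$ are the expected total rewards over times $t,\dots,H$, starting from $\sigma$. They vanish at $t=H+1$.

**Definition 1 (Equilibrium joint policy)** *$\Delta$ is an equilibrium if no agent, leader or follower, can increase its value at any $(\sigma,t)$ by changing only its own policy.*

### 2.2 Games encountered by backward induction

Suppose that $\Delta$ has been fixed after time $t$. For each $\sigma$ and $b$, the followers then face the $n$-player game with payoffs

$$G^t_{\sigma,b}(i,a)=r^F_i(\sigma,b,a_i)+\sum_{\sigma'}T(\sigma'|\sigma,a)\,Q^{F,i}_\Delta(\sigma',t+1).\tag{1}$$

A *rule* is a map $d:S\to A^F$. It prescribes the joint action $d(\sigma)=(d(s_1),\dots,d(s_n))$. As in [10, Section 3.1.2], deterministic play assigns one action to each follower state. A *deterministic equilibrium* of (1) is thus a Nash equilibrium of the form $d(\sigma)$.

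### 2.3 Computational conventions

The parameters $k$ and $p$ are fixed, although we display the dependence on $p$. The functions defining $\mathcal M$ take rational values and can be evaluated in polynomial time. An *operation* is one such evaluation, an arithmetic operation or a comparison. *Polynomial time* means a number of bit operations polynomial in $n$, $m$, $H$ and the input length.

## 3 Exploiting substitutability to solve LF-MDPs exactly

### 3.1 Substitutable followers

The *count* $c(\sigma)$ is the vector whose entry $c_h$ is the number of followers in state $h$. There are $O(n^{k-1})$ counts. State $h$ is *occupied* if $c_h>0$, and $e_h$ denotes the corresponding unit vector.

**Definition 2 (Substitutability [10])** *Followers are substitutable if:*

- *$T(\sigma'|\sigma,a)$ and $r^L(\sigma,b,a)$ are unchanged when the same permutation is applied to the coordinates of $\sigma$, $a$ and $\sigma'$;*
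- *the followers share one reward function, which ignores the order of the other followers: $r_i^F(\sigma,b,a_i)=r^F(s_i,c(\sigma),b,a_i)$.*

**Example 1 (Independent dynamics)** *The condition on $T$ holds if $T(\sigma'|\sigma,a)=\prod_j P(s'_j|s_j,c(\sigma),a_j)$ for a given individual transition function $P$.*

### 3.2 Transitions seen by one follower

**Proposition 1** *Let followers be substitutable and let $\sigma$ have count $c$. Suppose that follower $i$ is in state $h$ and plays $x$, while the others apply a rule $d$. Then the law of $(s'_i,c(\sigma'))$ depends only on $(h,c,d,x)$. Denote it by $K(h',c'|h,c,d,x)$.*

*After $O(p^{k+1}n^{k^2})$ operations, every entry of $K$ is available in $O(1)$ operations. For independent dynamics, $O(p^kn^{2k-1})$ operations suffice.*

**Proof:** Group the successors $\sigma'$ according to $h'=s'_i$ and to the matrix $N$, where $N_{uv}$ is the number of followers other than $i$ who move from $u$ to $v$. The row sums of $N$ are $\nu=c-e_h$ and its column sums are $c(\sigma')-e_{h'}$. The group $(h',N)$ has $\prod_u\nu_u!/\prod_{u,v}N_{uv}!$ members.

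By substitutability, $T$ depends only on the multiset of triples $(s_j,a_j,s'_j)$. Here this multiset consists of $(h,x,h')$ and of $N_{uv}$ copies of each $(u,d(u),v)$. Writing $\theta(h,x,h',d,N)$ for the corresponding value of $T$, we get

$$K(h',c'|h,c,d,x)=\sum_N\frac{\prod_u\nu_u!}{\prod_{u,v}N_{uv}!}\;\theta(h,x,h',d,N),\tag{2}$$

where $N$ ranges over the nonnegative integer matrices with row sums $c-e_h$ and column sums $c'-e_{h'}$. Neither $\sigma$ nor $i$ appears in (2), which proves the first claim.

At most $n^{k^2-1}$ nonnegative integer $k\times k$ matrices have total $n-1$. Each tuple $(h,x,h',d,N)$ contributes one term to one entry of $K$, and a term costs $O(n)$ operations. This gives the first bound.

For independent dynamics, $K(h',c'|h,c,d,x)$ is $P(h'|h,c,x)$ times the coefficient of $z^{c'-e_{h'}}$ in

$$\prod_u\Big(\sum_vP(v|u,c,d(u))\,z_v\Big)^{\nu_u}.\tag{3}$$

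Multiply the $n-1$ linear factors one at a time. Each partial product is homogeneous and has $O(n^{k-1})$ coefficients. The cost is therefore $O(n^k)$ for each of the $O(p^kn^{k-1})$ triples $(h,c,d)$. □

When all followers apply $d$, the next count has law $\bar T(c'|c,d)=\sum_{h'}K(h',c'|h,c,d,d(h))$, for any occupied $h$. By Definition 2, the leader's reward is then a function $\bar r^L(c,b,d)$.

### 3.3 Solution algorithm and main theorem

We compute a number $U_t(c)$ for the leader and, for each occupied $h$, a number $V_t(h,c)$ for a follower in state $h$. Set $U_{H+1}=V_{H+1}=0$ and write

$$g_t(h,x;c,b,d)=r^F(h,c,b,x)+\sum_{h',c'}K(h',c'|h,c,d,x)\,V_{t+1}(h',c'),$$

the sum being over pairs with $c'_{h'}>0$. For $t=H,\dots,1$ and each count $c$, perform two steps.

**Followers' step.** For each $b$, try the $p^k$ rules and keep any rule $d=d_{t,c,b}$ such that

$$d(h)\in\arg\max_x\,g_t(h,x;c,b,d)\quad\text{for every occupied }h.\tag{4}$$

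**Leader's step.** Let $b_{t,c}$ attain the maximum in

$$U_t(c)=\max_b\Big\{\bar r^L(c,b,d_{t,c,b})+\sum_{c'}\bar T(c'|c,d_{t,c,b})\,U_{t+1}(c')\Big\}.\tag{5}$$

With $b=b_{t,c}$ and $d=d_{t,c,b}$, set $V_t(h,c)=g_t(h,d(h);c,b,d)$.

The tables define a deterministic joint policy $\Delta^*$ of $\mathcal M$. The leader plays $b_{t,c(\sigma)}$, and follower $i$ answers any $b$ with $d_{t,c(\sigma),b}(s_i)$.

**Theorem 1 (Exact solution in polynomial time)** *Suppose that followers are substitutable and that every game (1) encountered has a deterministic equilibrium. Then the algorithm runs to completion in polynomial time, and $\Delta^*$ is an equilibrium joint policy of $\mathcal M$. Once $K$ is available, it uses $O(Hm\,p^{k+1}n^{2k-2})$ operations.*

**Proof:** *Exactness.* Suppose that all times $t\ge t_0$ have been processed, which is vacuously true for $t_0=H+1$. Fix one agent, with rewards $r_t$. Let it use any policy while all the others follow $\Delta^*$. Put $W_t(\sigma)=U_t(c(\sigma))$ if it is the leader, and $W_t(\sigma)=V_t(s_i,c(\sigma))$ if it is follower $i$.

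Condition on the current state $\sigma_t$ and on the agent's action. By Proposition 1, the expectation of $r_t+W_{t+1}(\sigma_{t+1})$ is the expression maximized in (5) for the leader, or in (4) for a follower. Hence, for $t_0\le t\le H$,

$$E\big[r_t+W_{t+1}(\sigma_{t+1})\mid\sigma_t\big]\le W_t(\sigma_t),$$

with equality if the agent also follows $\Delta^*$. Taking expectations and summing over $t$ gives

$$E\Big[\sum_{t=t_0}^Hr_t\;\Big|\;\sigma_{t_0}=\sigma\Big]\le W_{t_0}(\sigma),$$

again with equality under $\Delta^*$. This is the condition of Definition 1 at time $t_0$.

The equality also gives $Q^{F,i}_{\Delta^*}(\sigma,t_0)=V_{t_0}(s_i,c(\sigma))$. So, if $t_0>1$, then $g_{t_0-1}(h,x;c,b,d)$ is the payoff in (1) of a follower in state $h$ who plays $x$ while the others apply $d$. Condition (4) therefore says exactly that $d(\sigma)$ is a Nash equilibrium of (1). Such a rule exists by hypothesis, so time $t_0-1$ can be processed in turn.

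*Cost.* There are $O(Hm\,p^{k+1}n^{k-1})$ tuples $(t,c,b,d,h,x)$, and each requires a sum of $O(n^{k-1})$ terms. The leader's steps cost no more.

Let $D$ be the product of the denominators of the polynomially many input values read. Every probability and payoff computed is an integer multiple of $D^{-nH}$, of absolute value at most $\max(1,H\max|r|)$. The integers in (2) are at most $n!$. All numbers thus have polynomial length. □

The hypothesis need not be known in advance. If the search in (4) fails, the algorithm has exhibited a game with no deterministic equilibrium.

### 3.4 Connection with earlier work on symmetric games

The statement of Theorem 1 and the use of counts and rules are due to Sabbadin and Viet [10]. Formula (2) does the work of their Propositions 2 and 3 at once, and (3) is needed only for the sharper exponent. Their symmetry induction (Proposition 1) is unnecessary here, because $\Delta^*$ is symmetric by construction and is checked against arbitrary deviations. Their transfer step (Proposition 4) disappears along with the second model.

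**Table 1.** Comparison of the two approaches.

| | Sabbadin and Viet [10] | This article |
|---|---|---|
| Transitions, general $T$ | exponential in $n$ | $O(p^{k+1}n^{k^2})$ |
| Transitions, independent dynamics | $O(p^kn^{2k})$ | $O(p^kn^{2k-1})$ |
| Auxiliary LF-MDP | $k$ followers | none |
| Deviations tested | all followers in a state | one follower |

The ingredients are standard. Indexing a player's value by its own state and by the counts is usual in models of industry dynamics [3] and in finite-population versions of mean-field games [4]. The closest recursion we know is that of Höfer, Soner and Yılmaz [5], who study existence, uniqueness and limits, with independent transitions and no leader. Backward induction with an arbitrary choice of stage equilibria appears in [7], and the telescoping sum is the usual verification argument for MDPs [9]. Pure equilibria of symmetric one-shot games are found by counting in [2]. Expanding (3) one player at a time is the method used for action-graph games [6].

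## 4 The deterministic equilibrium assumption

### 4.1 Followers abstraction is not exact

The reduced model of [10] merges all followers in state $h$ into one player, who chooses $d(h)$. This player's payoff is $r^F(h,c,b,d(h))$ plus a continuation value averaged with respect to $\bar T(\cdot|c,d)$. Proposition 4 of [10] states that deterministic equilibrium policies of this model yield deterministic equilibrium policies of $\mathcal M$.

Merging players is a known approximation for symmetric games [12], and it is known to distort individual deviations [13]. Here it can fail completely.

**Proposition 2** *There is an LF-MDP with substitutable followers and independent dynamics such that every game of the reduced model has a pure Nash equilibrium, while the LF-MDP has no deterministic equilibrium joint policy.*

**Proof:** Take $n=H=2$, a leader with one action and zero reward, $A^F=\mathbb Z/3\mathbb Z$ and $S=A^F\cup\{*\}$. A follower in state $*$ moves to the state named by its action. The other states are absorbing. A follower receives $1$ if it is in a state $h\ne *$ and the other follower is in state $h-1$. It receives $0$ otherwise.

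Rewards do not depend on actions, and $\bar T$ depends on $d$ only through $d(*)$. In each reduced game, all payoffs therefore depend only on the action of player $*$. Any profile in which this player maximizes its payoff is a Nash equilibrium.

In $\mathcal M$, start from $(*,*)$ at time 1 with any deterministic policies. The followers are playing rock-paper-scissors, so at least one of them receives a total of $0$. That follower would receive $1$ by playing the other's action plus one. □

### 4.2 Stochastic rules

It can happen that only the reduced games have pure equilibria, or that every pure equilibrium of (1) gives different actions to two followers in the same state. The recursion still handles these instances, and all others, with one more elementary operation.

We use the following consequence of Collins' cylindrical algebraic decomposition [1, Chapter 11]. Consider a satisfiable system with a fixed number of real polynomial equations and inequalities, of degree at most $n$, in a fixed number of variables. A solution can be found with $n^{O(1)}$ arithmetic operations, comparisons and extractions of real roots of univariate polynomials.

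**Proposition 3** *If extracting a real root counts as one operation, every LF-MDP with substitutable followers can be solved exactly, in stochastic policies, with polynomially many operations.*

**Proof:** Let followers in state $u$ independently play $y$ with probability $d(y|u)$. In Proposition 1, count the numbers $N_{uyv}$ of other followers who are in $u$, play $y$ and move to $v$. Formula (2) holds with these arrays in place of matrices, each term being multiplied by $\prod_{u,y,v}d(y|u)^{N_{uyv}}$. Now $\theta$ does not depend on $d$, and there are at most $n^{k^2p}$ arrays. So $K$ and $g_t$ are polynomials in $d$ of degree less than $n$, computable with polynomially many operations. The expected reward $\bar r^L$ is obtained in the same way, by counting the pairs $(s_j,a_j)$.

In the definitions of $\bar T$ and $V_t$, replace the action $d(h)$ by an average over $d(\cdot|h)$. Replace (4) by

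$$\sum_yd(y|h)\,g_t(h,y;c,b,d)\ge g_t(h,x;c,b,d)\quad\text{for all }x\text{ and occupied }h.\tag{6}$$

A solution exists, as for symmetric games in general [8]. Indeed, map $d$ to the set of stochastic rules which, at each occupied $h$, are supported on the maximizers of $g_t(h,\cdot\,;c,b,d)$. This correspondence on a product of simplices has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which satisfies (6).

Together with the simplex constraints, (6) is a system of fixed size and of degree at most $n$ in $kp$ variables, so the cited result finds a solution. The Bellman inequalities in the proof of Theorem 1, and their sum, are unchanged. □

## 5 Concluding remarks

Exact solvability under substitutability rests on a single fact: when the others apply a rule, a follower needs to track only its own state and the counts. The same computation gives the running time and the inequalities which certify the equilibrium.

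Theorem 1 bounds the number of bit operations. Proposition 3 does not, since the degrees of the algebraic numbers involved may grow during the recursion, and we leave its bit complexity open. The sparse-dynamics refinement and the state-aggregation heuristic of [10] are separate contributions, which we have not addressed.
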